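\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\cl}{\underline{c}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}

\title{Sample Complexity of Gaussian Process Disturbance Estimation
using Reflection and Local Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many noisy observations Gaussian Process (GP)
regression needs in order to learn an unknown disturbance uniformly on a ball.
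Sun, Khojasteh, Shekhar and Fan bounded this number in their work on safe
exploration. We give a short, self-contained proof of their theorem. The
posterior is symmetric about its mean, so the posterior mean misses a given
accuracy at most twice as often as a competing estimator does. We take the
competitor to be a local average of the observations, whose failure probability
is bounded by one binomial calculation. The proof needs no estimate of the
posterior variance and no estimate of the regularity of the posterior mean. It
gives an explicit sample size, which also improves the original bound.
\end{abstract}

\section{Introduction}

Controllers that rely on learned dynamics need a bound on the learning error at
every state the system may visit. Think of a vehicle that learns the friction
of the ground around it from noisy measurements. Its planner can keep a safe
distance from obstacles only if the friction estimate is accurate throughout
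the neighborhood, including the places where nothing was measured.

\citet[Theorem~1]{sun2021} quantified the cost of such a guarantee. Suppose
that the disturbance is drawn from a GP on $\R^n$ with regularity exponent
$\omega\in(0,1]$, the noise has variance $s^2$, and the sampling density on a
ball is at least $\cl$. Their theorem says that
\begin{equation}\label{eq:target}
\tO\left(\max\left\{2\sqrt n\,\psi^{-1},\;
\frac{\psi^{-2n/\omega}}{\cl^2},\;
\frac{s^2\psi^{-(2\omega+n)/\omega}}{\cl}\right\}\right)
\end{equation}
observations bring the error of the posterior mean down to $\psi$ on the whole
ball, with probability at least $1-\delta$.

We prove this by analyzing a different estimator. Reflecting the true function
through the posterior mean gives a second function with the same conditional
law. An estimator that is likely to be close to the first is therefore likely
to be close to both. In that case the two functions are close to each other,
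and hence to their midpoint, which is the posterior mean. So it suffices to
exhibit \emph{some} accurate estimator, and a local average will do.

The paper makes three contributions. Firstly, it derives \eqref{eq:target} from
Gaussian conditioning, the scalar Gaussian tail bound and the binomial theorem.
Secondly, the same argument gives a closed-form sample size of order
$\tO\big((\psi^{-n}+s^2\psi^{-n-2})/\cl\big)$. Thirdly, a separate supplement
shows that \eqref{eq:target} remains true without the original assumption on
the derivatives of the disturbance.

\paragraph{Related work}
The closest work is the proof of \citet{sun2021}, the only earlier proof of
\eqref{eq:target} that we know. It combines the discretization of
\citet{srinivas2010} with a posterior variance bound of
\citet[Proposition~3]{shekhar2018}, which counts the samples near a point.
\citet{lederer2019,lederer2021} extend confidence intervals from a grid to the
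whole domain through continuity estimates for the posterior mean and standard
deviation, and the second paper also bounds the posterior variance.
\citet{wang2020} bound the uniform error of noise-free kriging using the
largest posterior variance and a maximal inequality. More recently,
\citet{flynn2026} and \citet{wang2026} control posterior processes by chaining.
All of these pass through the posterior variance, which must then be estimated
to obtain a sample size.

The ingredients used here are classical. The inequality of
\citet{anderson1955} implies that a Gaussian posterior mean is an optimal
estimator in any norm, a principle that is standard in information-based
complexity \citep{traub1988,plaskota1996}. Our Lemma~\ref{lem:reflect} is a weak
form of it, proved by the usual symmetrization argument at the price of a
factor two. Local averaging is a textbook regression method
\citep{gyorfi2002}, and the exponent $n+2$ is the familiar one for Lipschitz
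functions \citep{stone1982}. Appendix~\ref{app:holder} uses standard chaining
\citep[cf.][]{dudley1967}. Our contribution is the observation that symmetry and
local averaging together replace the entire posterior analysis in this theorem.
None of the cited results is needed in the proofs.

\section{Problem setup and notations}

We write $\|\cdot\|$ for the Euclidean norm, $\x^{(j)}$ for the $j$-th
coordinate of $\x$, and $v_n$ for the volume of the unit ball of $\R^n$. Fix a
closed ball $\B=\B(\bo,\rho)$ in the state space $\mathcal X\subseteq\R^n$. For
a real function $h$, let $\|h\|_\infty=\sup_{\x\in\B}|h(\x)|$. The notation
$\tO$ refers to $0<\psi\le1$. It hides powers of $\log(1/\psi)$ and
$\log(1/\delta)$, and constants that depend on $n$, $\rho$ and the kernel. It
hides no dependence on $s$ or $\cl$.

The unknown disturbance is a map $d:\mathcal X\to\R^n$. Each coordinate
$d^{(j)}$ is a zero-mean GP with kernel $\K$, taken as usual in its continuous
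version. The coordinates need not be independent. The hypotheses on the kernel
are those of \citet{sun2021}.

\begin{assumption}\label{as:kernel}
(i) The kernel is isotropic: $\K(\x,\x')=\K(\|\x-\x'\|)$.
(ii) For some $C_K>0$ and $\omega\in(0,1]$, the inequality
$\sqrt{2(\K(0)-\K(t))}\le C_Kt^\omega$ holds for all $t>0$.
(iii) For some $a_1,a_2>0$, all $L>0$ and all $j$,
\[
\Prob\Big(\sup_{\x\in\mathcal X}
\big|\partial d^{(j)}(\x)/\partial\x^{(j)}\big|<L\Big)
\ge1-a_1n\exp(-L^2/a_2^2).
\]
\end{assumption}

We may enlarge $a_1$, so we assume $a_1\ge1$. The original statement of (iii)
lists $L$ among the constants, while the original proof uses the inequality for
every $L$, as written above. Theorem~\ref{thm:holder} dispenses with (iii), so
both readings are covered.

\paragraph{Overview of the proof.}
We treat one coordinate at a time. (i) Reflection reduces the problem to the
analysis of a local average. (ii) The bias of this average is small because the
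disturbance varies little over short distances. (iii) Its noise is small
because every small ball is sampled often.

\section{Gaussian process regression and sample complexity}

The agent observes $d$ at points $\x_1,\dots,\x_N$, with additive i.i.d.\
$\mathcal N(0,s^2I_n)$ noise, where $s>0$. The disturbance, the sampling points
and the noise are independent. Let $\y_j\in\R^N$ collect the observations of
$d^{(j)}$. The estimate $\hat d$ is the coordinatewise posterior mean,
\begin{equation}\label{eq:mean}
\hat d^{(j)}(\x)=\mathbf k(\x)^\top(K+s^2I_N)^{-1}\y_j,
\end{equation}
where $\mathbf k(\x)=[\K(\x,\x_a)]_{a\le N}$ and
$K=[\K(\x_a,\x_b)]_{a,b\le N}$. Its error is $e=d-\hat d$.

\subsection{An explicit high confidence error bound}

The sampling hypothesis is also that of \citet{sun2021}.

\begin{assumption}\label{as:sampling}
The points $\x_1,\dots,\x_N$ are i.i.d.\ with a law $Q$ on $\B$ whose density
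is at least $\cl>0$ throughout $\B$.
\end{assumption}

For an accuracy $\psi>0$, a failure probability $\delta\in(0,1)$ and a radius
$r\in(0,\rho]$, define
\begin{equation}\label{eq:N}
N_r=\frac{1+8ns^2/\psi^2}{\cl\,v_nr^n}\,
\log\frac{8n(\rho/r)^n}{\delta}.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:kernel} and~\ref{as:sampling} hold, and set
\[
L=a_2\sqrt{\log(4a_1n^3/\delta)},\qquad
r=\min\Big\{\rho,\frac{\psi}{8nL}\Big\}.
\]
If $N\ge N_r$, then with probability at least $1-\delta$ we have
$\|e(\x)\|\le\psi$ for all $\x\in\B$. In particular, the number of observations
needed is $\tO\big((\psi^{-n}+s^2\psi^{-n-2})/\cl\big)$, and it obeys the
bound \eqref{eq:target}.
\end{theorem}

\begin{proof}[Proof (sketch)]
The complete proof is in Appendix~\ref{app:main}.
\begin{itemize}
\item Given the observations of a coordinate $h$, with posterior mean $\mu$,
the functions $h$ and $2\mu-h$ have the same law. For an estimator $g$, this
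gives $\Prob(\|h-\mu\|_\infty>\eps)\le2\,\Prob(\|h-g\|_\infty>\eps)$.
\item Pack $\B$ with balls of radius $r$, and let $g(\x)$ be the average
observation in a ball near $\x$. The bias is at most $4r\sqrt nL$ with high
probability. If a ball receives $N_i$ samples, its average noise is large or
undefined with probability at most $2\exp(-\theta N_i)$, where
$\theta=\psi^2/(8ns^2)$. Averaging over the binomial variable $N_i$ gives
\eqref{eq:N}.\qedhere
\end{itemize}
\end{proof}

\begin{remark}
The proof of \citet{sun2021} uses two coverings, an imported posterior variance
bound and a concentration bound for the sample counts. Its confidence width
depends on $N$, which leads to an implicit condition solved with the Lambert
function. Here there is one packing, and the other steps disappear. That proof
also compares $d(\x)$ with the posterior mean at the nearest grid point, so
passing to $e(\x)$ calls for a continuity estimate on $\hat d$, such as the one
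in \citet[Theorem~3.1]{lederer2019}. Reflection acts on the whole function and
makes this estimate unnecessary too.
\end{remark}

The next statement is a supplement, and the proof of Theorem~\ref{thm:main}
does not use it. It covers rough kernels, such as $\K(t)=\exp(-t)$, whose
sample paths have no derivatives.

\begin{theorem}\label{thm:holder}
Let Assumption~\ref{as:kernel}(i)--(ii) and Assumption~\ref{as:sampling} hold.
There is a constant $\gamma\in(0,\min\{1,\rho\}]$, depending only on
$n,\rho,C_K,\omega$, with the following property. For $\psi\in(0,1]$ and
$\delta\in(0,1)$, set $\ell=\log(3/(\psi\delta))$ and
$r=\gamma(\psi/\sqrt\ell)^{1/\omega}$. If $N\ge N_r$, then with probability at
least $1-\delta$ we have $\|e(\x)\|\le\psi$ for all $\x\in\B$. In particular,
the number of observations needed is
$\tO\big((\psi^{-n/\omega}+s^2\psi^{-2-n/\omega})/\cl\big)$, and it obeys the
bound \eqref{eq:target}.
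\end{theorem}

The proof, in Appendix~\ref{app:holder}, changes only the bound on the bias.

\section{Discussion and Future Work}

We obtained the sample complexity of GP regression from the symmetry of the
posterior and the accuracy of a local average. The average appears only in the
analysis, and the agent still computes \eqref{eq:mean}. Three questions are not
addressed here.
\begin{itemize}
\item We prove no lower bound. For smoother kernels, comparison with local
polynomial estimators is a natural route to better exponents.
\item An exploring robot chooses its samples adaptively. Treating this case
would require, in particular, a replacement for the binomial calculation.
\item As in the original theorem, the probability includes the draw of $d$ from
the prior. Reflection relies on this, and does not by itself cover a fixed
disturbance or a misspecified kernel.
\end{itemize}

\appendix

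\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $j$, and write $h=d^{(j)}$, $\mu=\hat d^{(j)}$ and $\eps=\psi/\sqrt n$. By
a union bound over the coordinates, it suffices to prove
$\Prob(\|h-\mu\|_\infty>\eps)\le\delta/n$.

The \emph{data} are the sampling points together with $\y_j$. By an
\emph{estimator} we mean a function $g$ that is constant on the cells of a
fixed finite partition of $\B$, with values that depend measurably on the data.
This restriction only ensures measurability: every supremum below can be taken
over a fixed countable set that is dense in each cell.

\begin{lemma}[Reflection]\label{lem:reflect}
Every estimator $g$ satisfies
$\Prob(\|h-\mu\|_\infty>\eps)\le2\,\Prob(\|h-g\|_\infty>\eps)$.
\end{lemma}

\begin{proof}
Given the sampling points, $h-\mu$ and $\y_j$ are jointly Gaussian with mean
zero. By \eqref{eq:mean} they are uncorrelated, hence independent. Given the
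data, $h-\mu$ is therefore a zero-mean GP and has the same law as $\mu-h$. Put
$h'=2\mu-h$. Adding $\mu-g$, which is determined by the data, shows that $h-g$
and $h'-g$ have the same law. Finally,
\[
h-\mu=\tfrac12\big[(h-g)-(h'-g)\big],
\]
so $\|h-\mu\|_\infty>\eps$ forces $\|h-g\|_\infty>\eps$ or
$\|h'-g\|_\infty>\eps$.
\end{proof}

\paragraph{The local average.}
Take a maximal family $B_1,\dots,B_m$ of disjoint closed balls of radius $r$
contained in $\B$. Comparing volumes gives $m\le(\rho/r)^n$. Each $\x\in\B$
lies in the ball of radius $r$ centered at $\bo+(1-r/\rho)(\x-\bo)$. That ball
is contained in $\B$, so by maximality it meets some $B_i$. Let $i(\x)$ be the
first such index. Then $\x$ is within $4r$ of every point of $B_{i(\x)}$.

Define $g(\x)$ as the average of the observations of $h$ taken in $B_{i(\x)}$,
or as $0$ if there are none. Two events control its error.

\begin{itemize}
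\item Let $\Omega_1$ be the event that $|h(\x)-h(\x')|\le\eps/2$ for all
$\x,\x'\in\B$ with $\|\x-\x'\|\le4r$. Then $\Prob(\Omega_1^c)\le\delta/(4n)$.

\begin{proof}
Let $A_k$ be the event that $h$ is $L$-Lipschitz on every segment in $\B$
parallel to the $k$-th axis. Assumption~\ref{as:kernel}(iii) and the choice of
$L$ give $\Prob(A_j^c)\le\delta/(4n^2)$. By isotropy, exchanging two axes
through $\bo$ preserves the law of $h$ on $\B$, so all $A_k$ have the same
probability. Thus they all hold with probability at least $1-\delta/(4n)$.

Two interior points $\x,\x'$ of $\B$ are joined inside $\B$ by a fine staircase
of axis-parallel segments, of total length
$\|\x-\x'\|_1\le\sqrt n\,\|\x-\x'\|$. So on $\bigcap_kA_k$ the function $h$ is
$\sqrt nL$-Lipschitz in the interior of $\B$, and by continuity on $\B$. The
claim follows from $4r\sqrt nL\le\eps/2$.
\end{proof}

\item Call $B_i$ \emph{bad} if it contains no sampling point, or if the average
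noise in its observations of $h$ exceeds $\eps/2$ in absolute value. Let
$\Omega_2$ be the event that no ball is bad. Then
$\Prob(\Omega_2^c)\le\delta/(4n)$.

\begin{proof}
Let $N_i$ be the number of sampling points in $B_i$, and put
$\theta=\eps^2/(8s^2)$. Given the sampling points, $B_i$ is bad with
probability at most $2\exp(-\theta N_i)$. For $N_i\ge1$ this is the tail bound
for $\mathcal N(0,s^2/N_i)$, and for $N_i=0$ it is trivial. Now $N_i$ is
binomial with parameters $N$ and $p_i=Q(B_i)\ge\cl\,v_nr^n$. Since
$\exp(-\theta)\le1/(1+\theta)$,
\[
\E\exp(-\theta N_i)=\big(1-p_i+p_i\exp(-\theta)\big)^N
\le\exp\Big(-\frac{Np_i}{1+1/\theta}\Big)\le\frac{\delta}{8nm}.
\]
The last step uses $N\ge N_r$, $1/\theta=8ns^2/\psi^2$ and $m\le(\rho/r)^n$.
Summing over the $m$ balls proves the claim.
\end{proof}
\end{itemize}

\paragraph{Putting it together.}
On $\Omega_1\cap\Omega_2$, the value $g(\x)$ is an average of values of $h$
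that are each within $\eps/2$ of $h(\x)$, plus a noise term of size at most
$\eps/2$. Hence $\|h-g\|_\infty\le\eps$ on this event, and
Lemma~\ref{lem:reflect} gives, as required,
\[
\Prob(\|h-\mu\|_\infty>\eps)
\le2\Big(\frac{\delta}{4n}+\frac{\delta}{4n}\Big)=\frac\delta n .
\]

It remains to read off the rate. We have $N_r\ge1$, so rounding up costs at
most a factor two. Since $1/r=\tO(1/\psi)$, formula \eqref{eq:N} gives
$N_r=\tO\big((\psi^{-n}+s^2\psi^{-n-2})/\cl\big)$. For $\psi\le1$ and
$\omega\le1$, using $t\le\max\{1,t^2\}$,
\begin{equation}\label{eq:compare}
\frac{\psi^{-n}}{\cl}\le\frac{\psi^{-n/\omega}}{\cl}
\le\max\Big\{\frac{2\sqrt n}{\psi},\frac{\psi^{-2n/\omega}}{\cl^2}\Big\},
\qquad
\frac{s^2\psi^{-n-2}}{\cl}\le\frac{s^2\psi^{-(2\omega+n)/\omega}}{\cl}.
\end{equation}
This proves \eqref{eq:target}.\qed

\section{Proof of Theorem~\ref{thm:holder}}\label{app:holder}

In Appendix~\ref{app:main}, Assumption~\ref{as:kernel} and the particular value
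of $r\le\rho$ entered the probability estimate only through
$\Prob(\Omega_1^c)\le\delta/(4n)$. It suffices to prove this inequality for the
new radius. The rates then follow from \eqref{eq:N} and \eqref{eq:compare},
because $1/r=\tO(\psi^{-1/\omega})$. By (i) and (ii), the increment
$h(\x)-h(\x')$ is a zero-mean Gaussian variable with standard deviation at most
$C_K\|\x-\x'\|^\omega$.

Put $M=(3\rho/r)^n$, $\Lambda=\log(16nM^3/\delta)$ and $r_k=2^{-k}r$ for
$k\ge0$. Let $T_k$ be a maximal $r_k$-separated subset of $\B$. Every
$\x\in\B$ is within $r_k$ of a point $\pi_k\x\in T_k$, and comparing volumes
gives $|T_k|\le(3\rho/r_k)^n\le M^{k+1}$. A \emph{link of level $k$} is a pair
in $T_k\times T_{k+1}$ at distance at most $6r_k$. There are at most
$M^{3(k+1)}$ of them. Set
\[
t_k=C_K(6r_k)^\omega\sqrt{2(k+1)\Lambda}.
\]
By the Gaussian tail bound, the probability that for some $k$ the function $h$
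changes by more than $t_k$ across a link of level $k$ is at most
\[
\sum_{k\ge0}2M^{3(k+1)}\exp\big(-(k+1)\Lambda\big)
=2\sum_{k\ge0}\Big(\frac{\delta}{16n}\Big)^{k+1}\le\frac{\delta}{4n}.
\]

Suppose this does not happen, and let $\x,\x'\in\B$ with $\|\x-\x'\|\le4r$. The
sequences
\[
\pi_0\x,\ \pi_1\x,\ \pi_2\x,\ \dots
\qquad\text{and}\qquad
\pi_0\x,\ \pi_1\x',\ \pi_2\x',\ \dots
\]
start at the same point and converge to $\x$ and $\x'$. Each uses one link of
every level; for the first step of the second sequence, note that
$\|\pi_0\x-\pi_1\x'\|\le r+4r+r/2$. By continuity of $h$,
\[
|h(\x)-h(\x')|\le2\sum_{k\ge0}t_k=C_1r^\omega\sqrt\Lambda,
\]
where $C_1<\infty$ depends only on $C_K$ and $\omega$. For
$r=\gamma(\psi/\sqrt\ell)^{1/\omega}$ we have
\[
\Lambda=\log\frac{16n}{\delta}+3n\log\frac{3\rho}{\gamma}
+\frac{3n}{\omega}\log\frac{\sqrt\ell}{\psi}
\le C_2\,\ell\,\big(1+\log(1/\gamma)\big),
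\]
where $C_2$ depends only on $n,\rho,\omega$. Therefore
\[
|h(\x)-h(\x')|\le C_1\gamma^\omega\sqrt{C_2\big(1+\log(1/\gamma)\big)}\;\psi .
\]
The coefficient of $\psi$ tends to zero as $\gamma\to0$. Choose $\gamma$ so
that it is at most $1/(2\sqrt n)$. Then $\Omega_1$ holds, which completes the
proof.\qed

\end{document}
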